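# The Price of a Small Nonlinearity in Blind Source Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=A(S+R(S))$, where $S$ has $d$ independent, standardised, uniformly bounded and uniformly skewed components, $A$ is well conditioned, and $R$ is an unknown $\varepsilon$-Lipschitz map. We ask when the directions of the columns of $A$ can be recovered, and find that the worst case is governed by $\varepsilon^4d$. For $\varepsilon$ small and $\varepsilon^4d$ large, the number of independent samples needed for a fixed small accuracy lies between $\exp(c\varepsilon^4d)$ and $\exp(C\varepsilon^4d\log d)$. In the same regime, we construct two mixtures with directions $45^\circ$ apart whose moments agree exactly up to order $c\varepsilon^4d$. The robustness radius of Schell's signature-based inversion therefore cannot be raised beyond order $d^{-1/4}$ by using moments of any fixed order. For the column directions, moments up to order three attain this radius. In contrast, the full law of $X$ determines the directions to within $O(\varepsilon)$ in every dimension.

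## 1. Introduction

Independent Component Analysis (ICA) recovers a matrix $A$, up to the order and scale of its columns, from a mixture $AS$ of independent non-Gaussian sources [5]. Since a physical mixing process is never exactly linear, the task one actually faces is closer to the following:

$$\text{Given } X=A\big(S+R(S)\big)\ \text{ with } A,R,S \text{ unknown and } \operatorname{Lip}(R)\le\varepsilon,\ \text{ find the columns of } A. \tag{1.1}$$

Schell [17] developed a robustness theory that covers such deviations. It measures the distance between $A$ and a diffeomorphism $f=A\circ(\mathrm{id}+R)$ by

$$\bar d(A,f):=\min\{(1+\|R\|_\infty)\|DR\|_\infty,\,1\}. \tag{1.2}$$

His inversion uses the second- and third-order signature moments of the observed signal. Its error is of order $\bar d^{\,\alpha/2}$, for some $\alpha<1/2$, within a radius that depends on the source and the dimension [17, Thm. 5.12]. These bounds are expressly not optimised. This leaves open how much nonlinearity a better analysis, or a different method, could tolerate. An example suggests that the number of sources matters.

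**Example 1.1 (A Crowded Channel).** Suppose that $d$ transmitters send symbols from finite alphabets. Two of the receivers also pick up a bounded function $N$ of the other $d-2$ symbols, and $N$ has slope at most $\varepsilon$. Changing $h$ symbols moves the source vector by about $\sqrt h$, so about $\varepsilon^{-2}$ symbols must change before $N$ changes appreciably.

But the count of any given letter fluctuates by about $\sqrt d$ from one instant to the next. If $\varepsilon^{-2}\ll\sqrt d$, then $N$ has room to oscillate. Can the receiver tell this deterministic cross-talk from two further transmitters? ◆

Earlier work does not seem to answer this question. In the linear model, the statistically optimal sample size is of order $d$ [1]. Under unrestricted nonlinear mixing, the sources are not identifiable even from the law of $X$ [9]. Closest to (1.1), besides [17], is the work of Buchholz and Schölkopf [4]. They approximately recover $A$ from the law of $AS+h(S)$ when $h$ is small. The sample bounds in [10] concern a different nonlinear model with auxiliary variables. We know of no previous lower bound for (1.1) that is superpolynomial in $d$.

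In this paper, we consider bounded, skewed sources and well-conditioned matrices (Definition 2.1), and measure error by the largest angle between matched columns. Our contributions are as follows.

*Moments.* If $\varepsilon^4d$ is large, two models with directions $45^\circ$ apart can have the same joint law on every set of $c\varepsilon^4d$ channels (Theorem 3.3). Conversely, moments up to order three determine the directions to within $C\varepsilon d^{1/4}$ (Proposition 5.2). For moments up to any fixed order $k\ge3$, the tolerable nonlinearity thus has the exact order $d^{-1/4}$.

*Samples.* Fix an accuracy $\delta<\pi/8$, and let $\varepsilon\le c\delta$ and $\varepsilon^4d\ge C$. The minimax number $n$ of independent samples satisfies

$$c\,\varepsilon^4d\ \le\ \log n\ \le\ C_\delta\,\varepsilon^4d\,\log d \tag{1.3}$$

(Theorems 3.5 and 5.4). The lower bound holds for all estimators, whatever their running time.

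*Laws.* The law of $X$ determines the directions to within $C\varepsilon$, with $C$ independent of $d$ (Theorem 4.3). The exponential cost in (1.3) therefore arises in a model that is identifiable to the required accuracy.

Both lower bounds use finite-alphabet sources and smooth maps that are small in the sense of (1.2). Section 6 applies the moment lower bound to [17]. Three auxiliary proofs, and the origins of the techniques we use, are given in the appendix.

## 2. The Problem of Nearly Linear Separation

This section fixes the model and the loss. Throughout, $d\ge2$ and $0<\varepsilon\le1/2$, and we fix numbers $K\ge16$, $0<\gamma\le2/5$ and $\kappa\ge1$.

Positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on $(K,\gamma,\kappa)$, and they are absolute in Sections 3 and 6.1. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{L^q}$ for norms of random variables and vectors.

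**Definition 2.1 (Causes).** An *$\varepsilon$-cause* is a triple $(S,A,R)$ such that:

1. $S=(S^1,\dots,S^d)$ has independent components, each satisfying
$$\mathbb ES^j=0,\qquad \mathbb E(S^j)^2=1,\qquad |S^j|\le K,\qquad |\mathbb E(S^j)^3|\ge\gamma; \tag{2.1}$$
2. $A=(a_1|\cdots|a_d)$ is invertible with $\|A\|,\|A^{-1}\|\le\kappa$;
3. $R:\mathbb R^d\to\mathbb R^d$ is $\varepsilon$-Lipschitz.

Its *mixing map* is $f:=A\circ(\mathrm{id}+R)$, and its *observable* is $X:=f(S)$.

Note that $\bar d(A,f)\le\varepsilon$ implies the third condition. We compare matrices by the pseudometric

$$\angle(A,\tilde A):=\min_{\sigma}\max_j\ \operatorname{angle}\big(\mathbb Ra_j,\mathbb R\tilde a_{\sigma(j)}\big)\in[0,\pi/2],$$

where $\sigma$ runs over the permutations of $\{1,\dots,d\}$.

**Definition 2.2 (Sample Complexity).** Let $n(d,\varepsilon,\delta)$ be the least $n$ for which some estimator $\hat A$, based on $n$ independent copies of $X$, satisfies $\mathbb P(\angle(\hat A,A)\le\delta)\ge2/3$ for every $\varepsilon$-cause.

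The following observation lets us treat one column at a time.

**Lemma 2.3.** *Let $A,\tilde A$ be as in Definition 2.1. If every vector $\tilde A^{-1}a_j$ is within distance $\eta$ of a coordinate axis, then $\angle(A,\tilde A)\le C\eta$.*

*Proof.* For each $j$ there is an index $\sigma(j)$ such that the angle between $\mathbb Ra_j$ and $\mathbb R\tilde a_{\sigma(j)}$ has sine at most $\kappa^2\eta$. Distinct columns of $A$ enclose an angle with sine at least $\kappa^{-2}$. Hence $\sigma$ is injective if $\eta\le c$. For $\eta>c$ the claim is trivial. ∎

## 3. Nonlinearities That Imitate Sources

We now turn Example 1.1 into two lower bounds. Section 3.1 converts a slowly varying function of $d-2$ sources into a pair of competing causes. Sections 3.2 and 3.3 choose this function so that the pair cannot be distinguished from marginals or from samples, respectively.

### 3.1. Masks

Put $m:=d-2$ and $\mathfrak a:=(26/3)^{-1/2}\{-4,1,3\}$. The uniform law on $\mathfrak a$ has mean zero, variance one and third moment $-0.47\ldots$, so it satisfies (2.1). Give $\Omega:=\mathfrak a^m$ the uniform law $\mu$ and the Hamming distance $H$. Let $O$ be the planar rotation by $\pi/4$, and set

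$$A_\star:=O\oplus I_m,\qquad\text{so that}\qquad \angle(I,A_\star)=\pi/4 .$$

**Definition 3.1 (Masks).** A *$p$-mask* is a map $F=(F^1,F^2):\Omega\to[0,1]^2$ such that $|F^i(y)-F^i(y')|\le H(y,y')/p$ for $i=1,2$ and all $y,y'$. A law $\nu$ on $[0,1]$ is *sparse* if

$$\nu((0,1])\le1/100\qquad\text{and}\qquad\nu(\{1\})\ge1/250.$$

We write $\mathrm{st}_\nu$ for the increasing affine map that standardises $\nu$, and $\nu^\circ$ for the standardised law.

**Lemma 3.2.** *Let $\nu$ be sparse and let $F$ be a $p$-mask, where $1\le p\le m$. Put $N:=(\mathrm{st}_\nu\circ F^1,\mathrm{st}_\nu\circ F^2)$. Let $S=(V,Y)$, where $V\sim\nu^\circ\otimes\nu^\circ$ and $Y\sim\mu$ are independent.*

*Then $S$ satisfies (2.1), and there are smooth diffeomorphisms $f,\tilde f$ of $\mathbb R^d$ such that, for all $\lambda\in[1,2]$,*

$$f(\lambda S)=\lambda\big(V+ON(Y),\,Y\big)\qquad\text{and}\qquad \tilde f(\lambda S)=\lambda\big(OV+N(Y),\,Y\big). \tag{3.1}$$

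*Moreover, $\bar d(I,f)$ and $\bar d(A_\star,\tilde f)$ are at most $C_1/\sqrt p$, for an absolute constant $C_1\ge1$.*

*Proof.* See Appendix A.1. ∎

The dilations $\lambda\neq1$ are needed only for the continuous-time signals of Section 6. For the rest of this section we take

$$p:=\lceil(C_1/\varepsilon)^2\rceil,\qquad\text{so that}\qquad C_1/\sqrt p\le\varepsilon\quad\text{and}\quad m/p^2\ge c\,\varepsilon^4d. \tag{3.2}$$

The hypothesis $\varepsilon^4d\ge C$ below makes $m/p^2$ as large as we need. In particular, it gives $p\le m$.

Both lower bounds rest on one symmetry. If $V,W,Z$ are independent and $W$ has the law of $V$, then exchanging $V$ and $W$ gives

$$(V+OW,\,Z)\ \overset{\mathrm{law}}{=}\ (OV+W,\,Z). \tag{3.3}$$

It remains to make $N(Y)$ look like such a $W$.

### 3.2. A Mask Invisible to Marginals

**Theorem 3.3 (Equal Marginals).** *There are absolute constants $c,C>0$ with the following property. If $\varepsilon^4d\ge C$, then there are a finite-alphabet source $S$ satisfying (2.1) and smooth diffeomorphisms $f,\tilde f$ with*

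$$\bar d(I,f)\le\varepsilon\qquad\text{and}\qquad\bar d(A_\star,\tilde f)\le\varepsilon$$

*such that $f(S)$ and $\tilde f(S)$ have the same joint law on every set of at most $c\varepsilon^4d$ coordinates.*

*Proof.* We first extract a slowly varying, exactly uniform variable from a block of $\ell$ symbols. For $z\in\mathfrak a^\ell$, let $M(z)$ count the occurrences of one fixed letter. Number the $Q:=3^\ell$ points of $\mathfrak a^\ell$ from $0$ to $Q-1$ in order of non-decreasing $M$. Let $U(z)$ be the number of $z$ divided by $Q$.

For uniform $z$, the variable $U(z)$ is uniform on the subgroup $Q^{-1}\mathbb Z/\mathbb Z$ of the circle. Every atom of $\mathrm{Bin}(\ell,1/3)$ is at most $C/\sqrt\ell$. Hence, for $z\ne z'$,

$$|U(z)-U(z')|\le \frac{C\,(|M(z)-M(z')|+1)}{\sqrt\ell}\le\frac{2C\,H(z,z')}{\sqrt\ell}. \tag{3.4}$$

Fix a Lipschitz function $\omega:\mathbb R/\mathbb Z\to[0,1]$ that equals $1$ on an arc of length $1/200$ and vanishes outside an arc of length $1/150$. For $\ell\ge7$, the law $\nu$ of $\omega(U)$ is sparse.

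Among the $m$ coordinates, select two groups of $k+1:=\lfloor m/(2\ell)\rfloor$ blocks each, all disjoint and of length $\ell$. Define

$$F^i(y):=\omega\Big(\sum_{\text{blocks }B\text{ in group }i}U(y_B)\Big),\qquad i=1,2 .$$

By (3.4), $F^i$ has Hamming Lipschitz constant at most $C_2/\sqrt\ell$, for an absolute $C_2\ge3$. With $\ell:=\lceil C_2^2p^2\rceil$, the map $F$ is therefore a $p$-mask, and (3.2) gives $k\ge c\varepsilon^4d$. Take $S,f,\tilde f$ from Lemma 3.2.

Let $J$ be a set of at most $k$ coordinates of $Y$. Each group contains a block disjoint from $J$. Condition on all coordinates outside two such blocks, one from each group. The two sums defining $F(Y)$ are then independent and uniform on $Q^{-1}\mathbb Z/\mathbb Z$.

Thus $N(Y)$ has the law of $V$ and is independent of $(V,Y_J)$. The claim follows from (3.1) and (3.3) with $Z=Y_J$. ∎

### 3.3. A Mask Invisible to Samples

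To hide the mask from every estimator, we draw it from a very large family. It will be a function of the distance to a random code. Write

$$v(r):=\mathbb P(\mathrm{Bin}(m,2/3)\le r)$$

for the measure of a Hamming ball of radius $r$ in $\Omega$. We need balls that are tiny but grow slowly on the scale $p$.

**Lemma 3.4.** *If $m/p^2\ge C$, there is an integer $r\ge0$ such that*

$$v(r+p)\le2v(r)\qquad\text{and}\qquad v(r+p)\le\exp(-cm/p^2).$$

*Proof.* See Appendix A.2. ∎

**Theorem 3.5 (Sample Lower Bound).** *There are absolute constants $c,C>0$ with the following property. If $\varepsilon^4d\ge C$, there is a finite-alphabet source $S$ satisfying (2.1) for which the following holds. For every possibly randomised estimator $\hat A$ based on $n\le\exp(c\varepsilon^4d)$ independent observations, there are $A\in\{I,A_\star\}$ and a smooth diffeomorphism $f$ with $\bar d(A,f)\le\varepsilon$ such that, on observing copies of $f(S)$,*

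$$\mathbb P\big(\angle(\hat A,A)\ge\pi/8\big)\ge0.45 .$$

*In particular, $n(d,\varepsilon,\delta)>\exp(c\varepsilon^4d)$ for every $\delta<\pi/8$.*

The estimator may know the law of $S$ and both candidate matrices.

*Proof.* Take $r$ from Lemma 3.4, and put $v:=v(r+p)$ and $\Lambda:=1/(100v)$. Let $\mathcal C^1,\mathcal C^2$ be independent Poisson point processes on $\Omega$ with intensity $\Lambda\mu$. With $\max\emptyset:=0$, set

$$F^i(y):=\max_{z\in\mathcal C^i}\ \min\Big\{1,\ \frac{(r+p-H(y,z))_+}{p}\Big\}. \tag{3.5}$$

Every realisation of $F$ is a $p$-mask. By symmetry, the law $\nu$ of $F^i(y)$ depends on neither $i$ nor $y$. It has finite support, and it is sparse because

$$\nu((0,1])\le\Lambda v=\tfrac1{100},\qquad \nu(\{1\})=1-e^{-\Lambda v(r)}\ge1-e^{-1/200}\ge\tfrac1{250}.$$

Lemma 3.2 now gives a source $S$ whose law does not depend on the codes. It also gives maps $f,\tilde f$ for each of the finitely many values of $F$.

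Let $S_t=(V_t,Y_t)$, $1\le t\le n$, be independent copies of $S$ that are independent of the codes. Denote by $\mathbf P$ and $\tilde{\mathbf P}$ the laws of $(f(S_t))_t$ and $(\tilde f(S_t))_t$, averaged over the codes. We show that these two laws are close.

Condition on $(Y_t)_t$. The value $F^i(Y_t)$ depends only on the restriction of $\mathcal C^i$ to the ball $B_t$ of radius $r+p$ about $Y_t$. Let

$$E_t:=B_t\cap\bigcup_{t'\ne t}B_{t'}.$$

Form a process $\mathcal C^i_t$ on $B_t$ by keeping $\mathcal C^i$ on $B_t\setminus E_t$ and using a fresh, independent Poisson process of the same intensity on $E_t$. The sets $B_t\setminus E_t$ are disjoint. The $2n$ processes $\mathcal C^i_t$ are therefore independent Poisson processes on their balls.

Evaluate (3.5) at $Y_t$ with $\mathcal C^i_t$ in place of $\mathcal C^i$, and apply $\mathrm{st}_\nu$. This yields independent vectors $W_t\sim\nu^\circ\otimes\nu^\circ$. Their joint conditional law does not depend on $(Y_t)_t$, so $(W_t)_t$ is independent of $(S_t)_t$.

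We have $W_t=N(Y_t)$ for all $t$ unless an original or a fresh process has a point in the corresponding $E_t$. For $t\ne t'$, the independence of $Y_t$ and $Y_{t'}$ gives

$$\mathbb E\,\mu(B_t\cap B_{t'})=\int\mathbb P(z\in B_t)\,\mathbb P(z\in B_{t'})\,\mu(dz)=v^2 .$$

The exceptional event therefore has probability at most

$$4\Lambda\sum_t\mathbb E\,\mu(E_t)\le4\Lambda n^2v^2=n^2v/25.$$

Replacing $N(Y_t)$ by $W_t$ makes the two data laws equal, by (3.3). Hence

$$\mathrm{TV}(\mathbf P,\tilde{\mathbf P})\le2n^2v/25 .$$

This is below $1/10$ for $n\le v^{-1/2}$. By Lemma 3.4 and (3.2), that range includes $n\le\exp(c\varepsilon^4d)$.

The events $\{\angle(\hat A,I)<\pi/8\}$ and $\{\angle(\hat A,A_\star)<\pi/8\}$ are disjoint. Their probabilities under $\mathbf P$ and $\tilde{\mathbf P}$, respectively, thus sum to at most $1.1$. One of them is at most $0.55$ on average over the codes, and hence for some realisation of the codes. ∎

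## 4. A Dimension-Free Stability Estimate

The masks of Section 3 displace an individual channel by an amount of order one. An upper bound valid for $\varepsilon\gg d^{-1/4}$ therefore cannot treat $R(S)$ as a small error. We use instead that $R$ barely reacts when a *single* source is changed. To exploit this, we compare laws through characteristic functions with slightly nonlinear phases.

**Definition 4.1 (Test Distance).** Let $\mathcal T$ consist of the functions $x\mapsto e^{i(u\cdot x+Z(x))}$ with $|u|\le\kappa$ and $Z:\mathbb R^d\to\mathbb R$ a $2\kappa\varepsilon$-Lipschitz function. For laws $P,Q$ on $\mathbb R^d$, put

$$\mathfrak d(P,Q):=\sup_{T\in\mathcal T}\Big|\int T\,d(P-Q)\Big| .$$

Since $|e^{ia}-e^{ib}|\le|a-b|$, any coupling $X\sim P$, $X'\sim Q$ gives

$$\mathfrak d(P,Q)\le\kappa\sup_{|u|=1}\|u\cdot(X-X')\|_{L^2}+2\kappa\varepsilon\|X-X'\|_{L^2}\le2\kappa\|X-X'\|_{L^2}. \tag{4.1}$$

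We also need that a bounded, standardised variable cannot be an approximate summand of a Gaussian one. Below, $\varphi_\zeta$ denotes the characteristic function of $\zeta$.

**Lemma 4.2.** *There is $c_0=c_0(K,\kappa)>0$ such that*

$$\sup_{|\lambda|\le\kappa^{-2}}\big|\varphi_\zeta(\lambda)\varphi_W(\lambda)-e^{-s\lambda^2/2}\big|\ge c_0$$

*for every standardised $\zeta$ with $|\zeta|\le K$, every real random variable $W$, and every $s\in[\kappa^{-4},\kappa^4]$.*

*Proof.* See Appendix A.3. ∎

**Theorem 4.3 (Stability).** *If the observables of two $\varepsilon$-causes $(S,A,R)$ and $(\tilde S,\tilde A,\tilde R)$ have laws $P$ and $\tilde P$, then*

$$\angle(A,\tilde A)\le C\big(\varepsilon+\mathfrak d(P,\tilde P)\big),$$

*where $C$ depends only on $(K,\gamma,\kappa)$.*

*Proof.* Put $\eta:=\varepsilon+\mathfrak d(P,\tilde P)$. We may assume that $\eta$ is below any fixed constant $c$.

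By the contraction principle, $f$ is bijective and $f^{-1}-A^{-1}$ is $2\kappa\varepsilon$-Lipschitz. The same holds for $\tilde f$ and $\tilde A$. Set

$$g:=\tilde f^{-1}\circ f\qquad\text{and}\qquad B:=\tilde A^{-1}A.$$

Then $g-B$ and $g^{-1}-B^{-1}$ are both $4\kappa^2\varepsilon$-Lipschitz. Fix $j$ and put $b:=Be_j$, so that $\kappa^{-2}\le|b|\le\kappa^2$. By Lemma 2.3, it suffices to show that $b$ is within $C\eta$ of a coordinate axis.

*Step 1: two factorisations.* For $\alpha\in\mathbb R$ and $\xi\in\mathbb R^d$ with $|\alpha|+|\xi|\le1$, the function

$$x\mapsto\exp\big(i\alpha f^{-1}(x)_j+i\xi\cdot\tilde f^{-1}(x)\big)$$

belongs to $\mathcal T$. Its integrals against $P$ and $\tilde P$ are

$$\Psi(\alpha,\xi):=\mathbb Ee^{i\alpha S^j+i\xi\cdot g(S)}\qquad\text{and}\qquad\tilde\Psi(\alpha,\xi):=\mathbb Ee^{i\alpha g^{-1}(\tilde S)_j+i\xi\cdot\tilde S}.$$

Consequently, $|\Psi-\tilde\Psi|\le\eta$.

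Let $S^\circ$ be $S$ with its $j$th entry set to zero. Then $|g(S)-g(S^\circ)-S^jb|\le C\varepsilon$, and $S^\circ$ is independent of $S^j$. With $\varphi:=\varphi_{S^j}$ and $h(\xi):=\mathbb Ee^{i\xi\cdot g(S^\circ)}$, we obtain

$$\Psi(\alpha,\xi)=\varphi(\alpha+\xi\cdot b)\,h(\xi)+O(\varepsilon). \tag{4.2}$$

Now fix any index $l$, and write $\xi=\beta e_l+w$ with $w\perp e_l$. Setting the $l$th entry of $\tilde S$ to zero gives in the same way

$$\tilde\Psi(\alpha,\beta e_l+w)=\varphi_{\tilde S^l}\big(\alpha(B^{-1})_{jl}+\beta\big)\,\tilde h(\alpha,w)+O(\varepsilon), \tag{4.3}$$

where $\tilde h$ does not depend on $\beta$.

*Step 2: one large entry of $b$ excludes all others.* Write $b':=b-b_le_l$. We claim that

$$|b_l|\,|b'|\le C\eta. \tag{4.4}$$

Assume $b'\ne0$. Since $|S^j|\le K$, the function $\psi:=\log\varphi$ has a uniformly bounded fourth derivative near zero. Also, $\psi'''(0)=-i\,\mathbb E(S^j)^3$. We can therefore choose $\rho=\rho(K,\gamma,\kappa)\le1/10$ such that

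$$|\psi'''-\psi'''(0)|\le\gamma/2\ \text{ on }[-3\kappa^2\rho,3\kappa^2\rho],\qquad (K+\gamma)\kappa^4\rho^3\le1 .$$

Consider the eight points

$$(\alpha,\beta,w)=\big(\tau_1\rho,\ \tau_2\rho,\ \tau_3\rho\,b'/|b'|\big),\qquad\tau\in\{0,1\}^3.$$

At each of them,

$$|\Psi(\alpha,\xi)-1|\le|\alpha|+|\Psi(0,\xi)-1|\le|\alpha|+\eta+|\xi|^2/2\le1/4 .$$

For small $\eta$, the main terms of (4.2) and (4.3) thus have modulus at least $1/2$. Their ratio is $1+O(\eta)$.

For a function $G$ that does not vanish at these points, define

$$[G]:=\prod_{\tau\in\{0,1\}^3}G(\tau)^{(-1)^{1+\tau_1+\tau_2+\tau_3}}.$$

This operation is multiplicative, and $[G]=1$ whenever $G$ does not depend on one of the three variables. Now $h$ does not depend on $\alpha$, and $\tilde h$ does not depend on $\beta$. The first factor in (4.3) does not depend on $w$. It follows that

$$\big[\varphi(\alpha+\beta b_l+w\cdot b)\big]=1+O(\eta).$$

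The left-hand side equals $e^z$, where

$$z=\rho^3\,b_l\,|b'|\int_{[0,1]^3}\psi'''\big(\rho(t_1+t_2b_l+t_3|b'|)\big)\,dt .$$

Our choice of $\rho$ gives $\tfrac12\gamma\rho^3|b_l||b'|\le|z|\le1$. Since $|e^z-1|\ge|z|/4$ for $|z|\le1$, this proves (4.4).

*Step 3: $b$ has a large entry.* Take $\alpha=0$ and $\xi=\lambda b/|b|^2$ with $|\lambda|\le\kappa^{-2}$, so that $|\xi|\le1$. Taylor expansion gives $|\varphi_{\tilde S^l}(x)-e^{-x^2/2}|\le C|x|^3$ for $|x|\le1$. By independence,

$$\big|\tilde\Psi(0,\xi)-e^{-|\xi|^2/2}\big|\le C\sum_l|\xi_l|^3\le C\max_l|b_l|.$$

Together with (4.2), this yields

$$\Big|\varphi(\lambda)\,h\big(\lambda b/|b|^2\big)-e^{-\lambda^2/(2|b|^2)}\Big|\le C\big(\eta+\max_l|b_l|\big).$$

The factor involving $h$ is a characteristic function of $\lambda$. For small $\eta$, Lemma 4.2 therefore gives $\max_l|b_l|\ge c$. Applying (4.4) to a maximising index $l$ gives $|b'|\le C\eta$, as required. ∎

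**Remark 4.4.** The term $\varepsilon$ is necessary. Let $\tilde A$ be the rotation by the angle $\varepsilon$ in a coordinate plane. Then $(S,I,\tilde A-I)$ and $(S,\tilde A,0)$ are $\varepsilon$-causes with the same observable, and $\angle(I,\tilde A)=\varepsilon$. ◆

## 5. Recovery From Moments and From Samples

This section proves the upper bounds that complement Section 3. Both rest on the fact that a Lipschitz function of bounded independent sources is close to a function with interactions of order about $\varepsilon^4d$.

### 5.1. Low-Order Approximation

On a product of $d$ probability spaces, every $G\in L^2$ has an orthogonal Hoeffding decomposition $G=\sum_JG_J$. Here $G_J$ depends only on the factors in $J$. Writing $\operatorname{Var}_j$ for the variance in the $j$th factor, one has [7]

$$\sum_J|J|\,\|G_J\|_{L^2}^2=\sum_j\mathbb E\operatorname{Var}_jG .$$

The projection $\Pi_qG:=\sum_{|J|<q}G_J$ therefore satisfies

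$$\|G-\Pi_qG\|_{L^2}^2\le q^{-1}\sum_j\mathbb E\operatorname{Var}_jG. \tag{5.1}$$

We apply $\Pi_q$ to vectors entry by entry.

**Lemma 5.1.** *Suppose that each $S^j$ depends only on the $j$th factor, with $|S^j|\le K$ and $\operatorname{Var}S^j\le1$. Let $R$ be $\varepsilon$-Lipschitz, let $q\ge1$, and put*

$$W:=R(S)-\Pi_qR(S),\qquad \vartheta:=\varepsilon(d/q)^{1/4}.$$

*Then*

$$\varepsilon\|W\|_{L^2}\le\vartheta^2\qquad\text{and}\qquad\sup_{|u|=1}\|u\cdot W\|_{L^2}\le C\vartheta .$$

*For $q=1$, the second bound also holds in $L^3$.*

*Proof.* We have $\sum_i\operatorname{Var}_jR_i(S)\le\varepsilon^2$ for each $j$. The first bound follows from (5.1).

For the second, let $F:=u\cdot R$. For $s,s'\in[-K,K]^d$,

$$|F(s)-F(s')|\le\varepsilon\sqrt{2K\|s-s'\|_{\ell^1}}\le\vartheta+\lambda\|s-s'\|_{\ell^1},\qquad\lambda:=\frac{K\varepsilon^2}{2\vartheta}.$$

Define

$$G(s):=\inf_{s'\in[-K,K]^d}\big(F(s')+\lambda\|s-s'\|_{\ell^1}\big).$$

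Then $F-\vartheta\le G\le F$ on the cube, and $G$ is $\lambda$-Lipschitz in each coordinate. By (5.1),

$$\|u\cdot W\|_{L^2}\le\vartheta+\lambda\sqrt{d/q}=(1+K/2)\,\vartheta .$$

For $q=1$, the bounded differences inequality [3] gives

$$\mathbb P\big(|G(S)-\mathbb EG(S)|>x\big)\le2\exp\big(-x^2/(2K^2\lambda^2d)\big).$$

Hence $\|G(S)-\mathbb EG(S)\|_{L^3}\le C\lambda\sqrt d\le C\vartheta$, which proves the last claim. ∎

### 5.2. Moments of Order Three

**Proposition 5.2.** *If the observables of two $\varepsilon$-causes have the same moments of orders one, two and three, then $\angle(A,\tilde A)\le C\varepsilon d^{1/4}$.*

*Proof.* We may assume $\varepsilon d^{1/4}\le1$. Write $X-\mathbb EX=A(S+W)$, with $W$ as in Lemma 5.1 for $q=1$. For unit vectors $u$, we have $\mathbb E(u\cdot S)^4\le K^2$. By Hölder's inequality, the third central moment of $X$, viewed as a trilinear form in $(x,y,z)$, therefore equals

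$$\sum_i\mathbb E(S^i)^3\,(a_i\cdot x)(a_i\cdot y)(a_i\cdot z)+O\big(\varepsilon d^{1/4}|x||y||z|\big). \tag{5.2}$$

The analogous formula holds for the second cause.

Fix $j$ and put $b:=\tilde A^{-1}a_j$. Order the entries of $b$ by decreasing modulus. Split $b=b^{\rm o}+b^{\rm e}$ into the entries in odd and in even positions. Then $|b^{\rm o}|\ge|b|/\sqrt2\ge c$, and $b$ is within $\sqrt2\,|b^{\rm e}|$ of a coordinate axis. If $b^{\rm e}\ne0$, take

$$x=\tilde A^{-\mathsf T}b^{\rm o}/|b^{\rm o}|,\qquad y=\tilde A^{-\mathsf T}b^{\rm e}/|b^{\rm e}|,\qquad z=A^{-\mathsf T}e_j .$$

For the first cause, the sum in (5.2) equals $\mathbb E(S^j)^3|b^{\rm o}||b^{\rm e}|$. For the second it vanishes, because $b^{\rm o}$ and $b^{\rm e}$ have disjoint supports. Thus $|b^{\rm e}|\le C\varepsilon d^{1/4}$, and Lemma 2.3 applies. ∎

Returning the matrix of any $\varepsilon$-cause with the observed moments thus achieves the error $C\varepsilon d^{1/4}$.

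### 5.3. Finitely Many Samples

The class $\mathcal T$ is very large, so we avoid estimating all of its expectations. We cover the set of observable laws instead. Call a cause *anchored* if $|f|\le4\kappa K\sqrt d$ on $[-K,K]^d$.

**Lemma 5.3.** *For $0<\delta\le1$, there are anchored $\varepsilon$-causes with observable laws $P_1,\dots,P_M$ such that*

$$\log M\le(d/\delta)^{C(1+\varepsilon^4d/\delta^4)},$$

*and the observable law $P$ of every anchored $\varepsilon$-cause satisfies $\min_i\mathfrak d(P,P_i)\le C\delta$.*

*Proof.* Put $L:=\lceil d/\delta^2\rceil$ and $q:=2+\lfloor\varepsilon^4d/\delta^4\rfloor$.

Realise $S^j=Q_j(U_j)$, with independent uniform variables $U_j$ and non-decreasing maps $Q_j:[0,1]\to[-K,K]$. Divide $[0,1]$ into $L$ equal intervals. Let $\hat S^j$ be the average of $Q_j$ over the interval containing $U_j$. The oscillations of $Q_j$ over these intervals sum to at most $2K$, so $\mathbb E(S^j-\hat S^j)^2\le4K^2/L$. For $\hat X:=f(\hat S)$, this gives

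$$\|X-\hat X\|_{L^2}\le C\delta.$$

The vector $\hat X$ is a function on the uniform product space $\{1,\dots,L\}^d$, which is the same for all causes. Since $q\ge2$, the projection $\Pi_q$ on this space fixes $A\hat S$. Hence

$$\hat X-\Pi_q\hat X=A\big(R(\hat S)-\Pi_qR(\hat S)\big).$$

Lemma 5.1 applies to $\hat S$ with $\vartheta\le\delta$. By the first inequality in (4.1), the laws of $\hat X$ and $\Pi_q\hat X$ are within $C\delta$ in $\mathfrak d$.

The vector $\Pi_q\hat X$ lies in the $L^2$-ball of radius $4\kappa K\sqrt d$ of a fixed linear space. That space has dimension

$$D=d\sum_{i<q}\binom di(L-1)^i\le d\,(dL)^q .$$

The ball has a $\delta$-net of at most $(1+8\kappa K\sqrt d/\delta)^D$ points. By (4.1), every $P$ is within $C\delta$ of the law of some net point. For each net point that is this close to an anchored cause, select one such cause. Doing so at most doubles the covering radius, and the stated bound on $\log M$ follows. ∎

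**Theorem 5.4 (Sample Upper Bound).** *There are $c,C>0$, depending only on $(K,\gamma,\kappa)$, such that for $0<\delta\le1$ and $\varepsilon\le c\delta$,*

$$n(d,\varepsilon,\delta)\le(d/\delta)^{C(1+\varepsilon^4d/\delta^4)} .$$

*Proof.* Subtract one observation $f(S_0)$ from $n$ further ones. Conditionally on $S_0$, the differences are independent observations of a cause with mixing map $f-f(S_0)$. This cause is anchored and has the same matrix $A$. Let $P$ be its observable law, and let $\hat P$ be the empirical law of the differences.

Take $P_1,\dots,P_M$ from Lemma 5.3, with matrices $A_1,\dots,A_M$ and covering radius $\delta':=C\delta$. For each pair $(i,k)$, choose $T_{ik}\in\mathcal T$ with

$$\Big|\int T_{ik}\,d(P_i-P_k)\Big|\ge\mathfrak d(P_i,P_k)-\delta'.$$

Define $\mathfrak d_0$ like $\mathfrak d$, but using only these at most $M^2$ tests. Let $\hat\imath$ minimise $\mathfrak d_0(P_i,\hat P)$, and return $\hat A:=A_{\hat\imath}$.

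Hoeffding's inequality, applied to real and imaginary parts, gives

$$\mathbb P\big(\mathfrak d_0(\hat P,P)>\delta'\big)\le4M^2e^{-n\delta'^2/4}.$$

This is at most $1/3$ once $n\ge C\delta^{-2}\log(eM)$.

On the complementary event, choose $i$ with $\mathfrak d(P,P_i)\le\delta'$. Then

$$\mathfrak d_0(P_{\hat\imath},\hat P)\le\mathfrak d_0(P_i,\hat P)\le2\delta'.$$

The choice of $T_{\hat\imath i}$ gives $\mathfrak d(P_{\hat\imath},P_i)\le5\delta'$, and hence $\mathfrak d(P_{\hat\imath},P)\le6\delta'$. Theorem 4.3 now yields $\angle(\hat A,A)\le C(\varepsilon+\delta)$. Replacing $\delta$ by a small constant multiple of itself completes the proof. ∎

Theorems 3.5 and 5.4 together prove (1.3). For fixed $\delta<\pi/8$ and $d\to\infty$, polynomially many samples suffice if $\varepsilon=O(d^{-1/4})$. They do not suffice if $\varepsilon\,(d/\log d)^{1/4}\to\infty$.

## 6. Applications

### 6.1. Signature-Based Inversion

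In [17], signals are random paths, and an inversion assigns to each observed signal a non-empty set of demixing matrices $\theta$. The robustness theorem there concludes that

$$\theta=M(I+E)A^{-1},\qquad\text{with $M$ monomial and $E$ small.} \tag{6.1}$$

The signature moments of a path $(X_t)$ are the expected iterated integrals $\mathbb E\int_{t_1<\dots<t_k}dX^{i_1}_{t_1}\cdots dX^{i_k}_{t_k}$.

**Corollary 6.1.** *Let $1\le k\le cd$, and let $\hat\Phi$ be any inversion that depends only on signature moments of order at most $k$. Then there are a source $S_t=(1+t)S$, $t\in[0,1]$, with $S$ satisfying (2.1), an orthogonal matrix $A$, and a smooth diffeomorphism $f$ such that*

$$\bar d(A,f)\le C(k/d)^{1/4},$$

*but some output $\theta$ of $\hat\Phi$ on $(f(S_t))_t$ admits no representation (6.1) with $\|E\|\le1/3$.*

*Proof.* Apply Theorem 3.3 with $\varepsilon=C(k/d)^{1/4}$, taking $C$ large enough to match all marginals on $k$ coordinates. By (3.1), the two observed paths are $(1+t)f(S)$ and $(1+t)\tilde f(S)$. Their signature moments of order $l$ are the ordinary moments of $f(S)$ and $\tilde f(S)$ divided by $l!$. These agree for $l\le k$, so $\hat\Phi$ returns the same set for both paths.

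For orthogonal $A$, a representation (6.1) with $\|E\|\le1/3$ implies

$$\angle(\theta^{-1},A)\le\arcsin(1/3)<\pi/8.$$

No $\theta$ can satisfy this for both $A=I$ and $A=A_\star$. ∎

The source in Corollary 6.1 is bounded and mean-stationary, with independent components and skewed increments. It therefore belongs to the exactly identifiable class of [17, Thm. 5.8]. The case $k=3$ covers the inversion of [17]. Since the observed path carries the same information as $f(S)$, Theorem 3.5 also holds when independent copies of the entire path are observed.

### 6.2. Extensions and Outlook

The lower bounds are worst-case statements, and they use the gaps in the source alphabet. Suppose instead that all source laws satisfy a Poincaré inequality with a common constant. Centred $\varepsilon$-Lipschitz functions of $S$ then have $L^3$-norm $O(\varepsilon)$ in every dimension [13]. The proof of Proposition 5.2 then gives the error $O(\varepsilon)$, with a constant that also depends on the Poincaré constant.

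Three limitations remain. The bounds in (1.3) differ by a factor $\log d$. The procedures of Section 5 are not claimed to be computationally efficient. Finally, the loss $\angle$ is weaker than the matrix error in (6.1), so our lower bounds transfer to that error while our upper bounds concern column directions only.

## Appendix A. Technical Proofs and Related Work

### A.1. Proof of Lemma 3.2

A sparse law has mean at most $0.01$. Its variance lies between $0.99^2/250>16^{-2}$ and $0.01$. Its third central moment is at least $0.99^3/250-10^{-6}>0.003$. Hence $\nu^\circ$ is supported in $[-16,16]$ and has third moment at least $3$. This proves (2.1).

We next extend each $N^i$ smoothly from $\Omega$ to $\mathbb R^m$. Distinct letters of $\mathfrak a$ differ by more than $2/3$, so

$$|N^i(y)-N^i(y')|\le16\min\{1,H(y,y')/p\}\le16\sqrt{H(y,y')/p}\le24\,|y-y'|/\sqrt p .$$

Extend $N^i$ with the same Lipschitz constant by McShane's formula, and truncate the extension to $[-16,16]$. Multiply it by an $m^{-1/2}$-Lipschitz cut-off that equals one for $|y|\le2\sqrt m$ and zero for $|y|\ge3\sqrt m$. This preserves the values on $\Omega$. Since $p\le m$, the result is $C/\sqrt p$-Lipschitz.

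Mollification at radius one changes the values by at most $C/\sqrt p$. Restore the values on $\Omega$ by adding multiples of a fixed smooth bump of radius $1/4$ centred at each point of $\Omega$. These bumps have disjoint supports. We obtain a smooth function $N^i_0$, supported in $\{|y|\le4\sqrt m\}$, with

$$N_0^i|_\Omega=N^i,\qquad|N_0^i|\le C,\qquad|\nabla N_0^i|\le C/\sqrt p .$$

It remains to arrange the dilation property. The three intervals $[1,2]\cdot a$, $a\in\mathfrak a$, are disjoint. Choose a smooth $\chi:\mathbb R\to[1/2,3]$ with bounded derivative such that $\chi(\lambda a)=\lambda$ for $a\in\mathfrak a$ and $\lambda\in[1,2]$. Put

$$\tau(y):=\frac1m\sum_{j=1}^m\chi(y_j),\qquad \bar N^i(y):=\tau(y)\,N^i_0\big(y/\tau(y)\big).$$

Then $\bar N(\lambda y)=\lambda N(y)$ for $y\in\Omega$ and $\lambda\in[1,2]$, and $|\bar N|\le C$. With $z=y/\tau(y)$,

$$\nabla\bar N^i(y)=\nabla N^i_0(z)+\big(N^i_0(z)-z\cdot\nabla N^i_0(z)\big)\nabla\tau(y).$$

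We have $|\nabla\tau|\le C/\sqrt m$, and $|z|\le4\sqrt m$ on the support of $N_0^i$. Hence $|\nabla\bar N^i|\le C/\sqrt p$.

For $(x,y)\in\mathbb R^2\times\mathbb R^m$, define

$$f(x,y):=(x+O\bar N(y),\,y),\qquad\tilde f(x,y):=(Ox+\bar N(y),\,y).$$

These maps are smooth diffeomorphisms that satisfy (3.1). Their residuals $R$ relative to $I$ and $A_\star$ are $(O\bar N,0)$ and $(O^{-1}\bar N,0)$. The bounds on $\bar N$ and its gradient give the claimed bounds on $\bar d$. ∎

### A.2. Proof of Lemma 3.4

We use the standard binomial estimates

$$c_1e^{-x^2/(c_1m)}\le\mathbb P\big(\mathrm{Bin}(m,2/3)\le2m/3-x\big)\le e^{-2x^2/m}\qquad(0\le x\le m/3),$$

where $c_1\in(0,1]$ is absolute. The upper estimate is Hoeffding's inequality. The lower one follows by applying Stirling's formula to about $\sqrt m$ atoms just below the threshold.

Put $k:=\lfloor c_1m/(18p^2)\rfloor$ and $r_i:=\lfloor2m/3\rfloor-ip$. By hypothesis, $k$ is large. Since $2m/3-r_{2k}\le3kp\le m/3$, the lower estimate gives

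$$v(r_{2k})\ge c_1e^{-9k^2p^2/(c_1m)}\ge c_1e^{-k/2}>2^{-k}.$$

As $v(r_k)\le1$, we cannot have $v(r_i)>2v(r_{i+1})$ for all $k\le i<2k$. Choose an index $i$ at which this inequality fails, and put $r:=r_{i+1}$. Then $v(r+p)\le2v(r)$, and

$$v(r+p)\le v(r_k)\le e^{-2k^2p^2/m}\le e^{-cm/p^2}.\qquad∎$$

### A.3. Proof of Lemma 4.2

Suppose that the supremum tends to zero along a sequence $(\zeta_n,W_n,s_n)$. Take $\zeta_n$ and $W_n$ to be independent. After passing to a subsequence, $s_n\to s$, and $\zeta_n$ converges in law to a standardised $\zeta$ with $|\zeta|\le K$.

The characteristic functions of $\zeta_n+W_n$ converge to $e^{-s\lambda^2/2}$ uniformly near zero. These sums are therefore tight, and so are the $W_n$. Along a further subsequence, $W_n$ converges in law to some $W$, which we take independent of $\zeta$.

The characteristic function of $\zeta+W$ equals $e^{-s\lambda^2/2}$ near zero. Thus $\zeta+W$ has all the moments of a Gaussian law, and is itself Gaussian. Cramér's theorem states that independent summands of a Gaussian variable are Gaussian [8, Thm. 3.20]. This is impossible for the bounded variable $\zeta$ of variance one. ∎

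### A.4. Related Work

Several of our ingredients are classical.

That Lipschitz functions on a discrete cube can fluctuate on the scale $d^{1/4}$ is the standard reason for the convexity hypothesis in Talagrand's concentration inequality [13, 14]. The symmetry (3.3) is the familiar ambiguity between sources and non-Gaussian noise; see [6] for identifiability in noisy ICA. Adding uniform group elements to obtain limited independence, as in Section 3.2, is the usual secret-sharing device.

The mask (3.5) adapts the random sets with large boundary of Talagrand [18] and Nazarov [16]. The relation between boundary size and the complexity of learning is developed in [12]. Comparing two mixtures of hypotheses is a standard minimax technique [19].

Step 2 of Theorem 4.3 is a variant of the finite-difference proof of the Darmois–Skitovich theorem [11]. Given Lemma 5.1, Proposition 5.2 is a dimension-free tensor perturbation bound of the kind studied in [2]. The use of low-order approximation for learning goes back to [15], and the selection rule in Theorem 5.4 is a minimum-distance estimator in the manner of [20].

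To the best of our knowledge, the resulting lower bounds for (1.1), the dimension-free estimate of Theorem 4.3, and the sample complexity (1.3) are new.
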